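# Kinetic energy bounds chaos in random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large random recurrent network with tanh activation, the kinetic energy, the linear dimension of activity and the topological complexity all grow as the cube of the distance $\sigma$ to the chaos transition. Zhang and Huang asked whether these laws have a common root. We determine which relations survive a change of activation. All results concern the decaying stationary solution of dynamical mean-field theory, with the standard mean-field formulas for the observables. For every activation with polynomially bounded derivative and every gain, we prove that the maximal Lyapunov exponent is at least the kinetic energy divided by the temporal variance of the currents. Hermite activations attain this bound. For odd activations without input and small kinetic energy, we obtain a stronger bound and a sharp upper bound on the dimension. The near-critical tanh network saturates both. For concave sigmoids, both bounds can be reversed up to logarithms, and we classify the critical exponents. If the kinetic energy grows with exponent $\theta$, then $\theta\ge1$, and the Lyapunov exponent, the dimension and the annealed complexity grow with exponents $b$, $3b/2$ and $1+b$, where $b=\min(\theta,2)$. Every $\theta\ge1$ occurs.

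## I. Introduction

A recurrent neural network (RNN) with independent Gaussian couplings becomes chaotic when its synaptic gain $g$ exceeds one [1]. Dynamical mean-field theory (DMFT) describes the chaotic state through the autocorrelation of a single neuron [1,2]. For the tanh activation, several observables have been expanded in $\sigma=g-1$. The maximal Lyapunov exponent is $\sigma^2/2$ to leading order [1]. The linear dimension of activity [3] and the topological complexity [4] are of order $\sigma^3$. Zhang and Huang [5] showed that the kinetic energy is $\sigma^3/3$ to leading order. They suggested that the three cubic laws share an origin and left its identification open.

The relations among these observables are only partly understood. Positivity of the Lyapunov exponent follows from a node-counting argument for a Schrödinger operator [1], which gives no rate. That operator has been studied variationally [6] and solved in special cases [2,7]. Critical behavior is known to depend on the activation [8]. A proposed link between complexity and the Lyapunov exponent [9] was revised in Ref. [4], and equilibria do not determine the attractor in related models [10]. Recent work treats the full Lyapunov spectrum [11] and the analytic structure of the autocorrelation [12]. We are not aware of an earlier sharp inequality between the kinetic energy and these observables that holds across activations and gains.

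Here we prove such inequalities within stationary DMFT. Let $K$ be the kinetic energy divided by the temporal variance. Theorem 1 shows that the Lyapunov exponent is at least $K$, so a single trajectory gives a lower bound on the rate at which two trajectories separate. Theorem 2 bounds the dimension by a multiple of $K^{3/2}$ for odd activations. Theorem 3 reverses both bounds for concave sigmoids, up to optimal powers of a logarithm. Theorem 4 lists all critical exponents that such sigmoids can have. The three observables of Ref. [5] share an exponent only when $\theta=3$. For hard tanh their exponents are $1$, $3/2$ and $2$.

## II. Model setting and DMFT

We consider
$$
\partial_t x_i=-x_i+\sum_{j=1}^N J_{ij}\phi(x_j)+I_i,\qquad J_{ij}\sim\mathcal N(0,g^2/N).\tag{1}
$$
The static inputs $I_i$ are independent Gaussians with mean $\bar I$ and variance $s^2\ge0$. The activation $\phi$ is locally absolutely continuous, and $\phi'$ grows at most polynomially.

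In stationary DMFT, $x(t)$ is a Gaussian process with mean $\bar I$. Its covariance obeys [1,2,8]
$$
(1-\partial_\tau^2)\Delta(\tau)=g^2\langle\phi(x(t))\phi(x(t+\tau))\rangle+s^2 .\tag{2}
$$
A *decaying solution* is an even $C^2$ solution that decreases strictly on $\tau>0$ from $\Delta_0$ to a limit $\Delta_\infty\ge0$. This is the solution used to describe chaos in Refs. [1,2,5].

The *odd case* means that $\phi$ is odd, $I_i=0$ and $\Delta_\infty=0$. A *sigmoid* is an odd bounded function that is concave on $[0,\infty)$ and has $\phi'(0)=1$. Sigmoids are always considered in the odd case. They have exactly one decaying solution for each $g>1$ (Appendix A).

### A. Observables

Following Ref. [5], the kinetic energy is $\Gamma_0=\langle\dot x^2\rangle=-\Delta''(0)$. We set
$$
c(\tau)=\frac{\Delta(\tau)-\Delta_\infty}{\Delta_0-\Delta_\infty},\qquad K=\frac{\Gamma_0}{\Delta_0-\Delta_\infty}=-c''(0).
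$$

We take the following three mean-field formulas as definitions, for general $\phi$. Their derivation from Eq. (1) is not part of this work.

The maximal Lyapunov exponent $\lambda$ is given by [1,2,8]
$$
\Lambda\equiv(1+\lambda)^2-1=-\inf\operatorname{spec}H,\qquad H=-\partial_\tau^2+1-g^2\langle\phi'(x(t))\phi'(x(t+\tau))\rangle ,\tag{3}
$$
with $1+\lambda\ge0$.

In the odd case, the linear dimension is the participation ratio of the currents, divided by $N$ [3]. With diagonal and off-diagonal covariances combined, it reads
$$
\frac1{\rm PR}=\iint\frac{d\omega_1d\omega_2}{(2\pi)^2}\,\frac{2|X|^2-\nu^2}{|X-\nu|^2}\,\hat c(\omega_1)\hat c(\omega_2).\tag{4}
$$
Here $X=(1+i\omega_1)(1+i\omega_2)$, $\nu=g^2\langle\phi'\rangle^2$, and $\hat c$ is the Fourier transform of $c$.

The annealed topological complexity, the exponential growth rate of the mean number of fixed points, is [4] (see also [13])
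$$
S=\sup_\mu F(\mu),\qquad F(\mu)=\frac12\sup_{t\ge0}\Big\{\mu\big[\ln(1+tg^2\phi'^2)\big]-t\Big\}-{\rm KL}\big(\mu\,\|\,\gamma_{g^2\mu[\phi^2]}\big).\tag{5}
$$
Here $\mu$ runs over probability densities on $\mathbb R$, and $\gamma_\delta=\mathcal N(0,\delta)$.

### B. Hermite weights

We use the standard Hermite expansion of a Gaussian correlation map (see, e.g., Ref. [14]). Let $z,\xi$ be independent standard Gaussians, and let $h_n$ be the orthonormal Hermite polynomials. Put $D=\Delta_0-\Delta_\infty$ and
$$
a_n=\frac{g^2}{D}\Big\langle\big\langle\phi(\bar I+\sqrt{\Delta_\infty}\,\xi+\sqrt D\,z)\,h_n(z)\big\rangle_z^2\Big\rangle_\xi\ge0 .
$$
Subtracting from Eq. (2) its limit at $\tau\to\infty$ and using Mehler's formula, we obtain
$$
c-c''=f(c)\equiv\sum_{n\ge1}a_nc^n,\qquad H=-\partial_\tau^2+1-f'(c).\tag{6}
$$
Moreover, $f'(1)=g^2\langle\phi'^2\rangle$ is finite.

Multiply the first equation by $c'$ and integrate from infinity. This gives
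$$
c'^2=c^2\Big(1-\sum_{n\ge1}p_nc^{n-1}\Big),\qquad p_n=\frac{2a_n}{n+1}.\tag{7}
$$
Setting $\tau=0$ shows that the $p_n$ are probability weights. They satisfy $\sum n^2p_n<\infty$. We define $\epsilon$ and evaluate $K=f(1)-1$:
$$
\epsilon\equiv1-p_1=\sum_{n\ge2}p_n\in(0,1],\qquad K=\sum_{n\ge2}\frac{n-1}2\,p_n .\tag{8}
$$
Hence $K\ge\epsilon/2$. In the odd case only odd $n$ appear, so $K\ge\epsilon$, and $\nu=1-\epsilon$.

In terms of $\ell=-\ln c$, Eq. (7) becomes
$$
\ell'^2=Q(\ell)\equiv\sum_{n\ge2}p_n\big(1-e^{-(n-1)\ell}\big).\tag{9}
$$
The function $Q$ increases strictly from $0$ to $\epsilon$. Thus $\kappa=\sqrt\epsilon$ is the inverse correlation time.

In the odd case, $\epsilon(1-e^{-2\ell})\le Q\le\min\{\epsilon,K(1-e^{-2\ell})\}$. Integrating $d\tau=d\ell/\sqrt Q$ gives
$$
\max\big\{e^{-\kappa|\tau|},\ \operatorname{sech}(\sqrt K\tau)\big\}\le c(\tau)\le\operatorname{sech}(\kappa\tau).\tag{10}
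$$

For $n\ge2$ and $0<\epsilon\le1$, consider the activation
$$
\phi(x)=\sqrt{1-\epsilon}\;x+\sqrt{(n+1)\epsilon/2}\;h_n(x).\tag{11}
$$
At $g=1$ and without input, it has a decaying solution with $\Delta_0=1$, $\Delta_\infty=0$, $p_1=1-\epsilon$ and $p_n=\epsilon$ (Appendix A). These activations will be the extremal examples.

## III. Kinetic energy analysis

Below, $C$ denotes an absolute constant that may change from line to line. We write $A\asymp B$ when $A/B$ stays between two positive constants.

### A. Lower bound on the Lyapunov exponent

**Theorem 1.** *Every decaying solution satisfies*
$$
(1+\lambda)^2\ \ge\ 1+2K+\frac{K^2}{\epsilon},\tag{12}
$$
*with equality if and only if $p_n\neq0$ for exactly one $n\ge2$. In particular,*
$$
\lambda\ge K,\qquad\lambda\ge\sqrt{1+\tfrac52K}-1,\qquad\text{and, in the odd case,}\quad\lambda\ge\sqrt{1+3K}-1 .\tag{13}
$$
*The first bound is attained whenever $2K$ is a positive integer. The second is attained for every $K\in(0,\frac12]$, and the third for every $K\in(0,1]$.*

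*Proof.* Take the trial function $\psi=c^\beta$ with $\beta=1+K/\epsilon$. Equations (6) and (7) give
$$
\frac{\psi''}{\psi}=\beta^2-\sum_{n\ge1}p_n\Big[\beta(\beta-1)+\beta\,\frac{n+1}2\Big]c^{n-1}.
$$
Also $f'(c)=\sum_n\frac12n(n+1)p_nc^{n-1}$. Separating the term $n=1$, we find
$$
\frac{H\psi}{\psi}=-\epsilon(\beta^2-1)-\sum_{n\ge2}p_n\Big(\frac{n+1}2-\beta\Big)(\beta+n)\,c^{n-1}.\tag{14}
$$

Let $Z(r)=\int_{\mathbb R}c^r\,d\tau$ and $G(n)=(\beta+n)Z(2\beta+n-1)$. Then
$$
\int\psi H\psi\,d\tau=-\epsilon(\beta^2-1)Z(2\beta)-\sum_{n\ge2}p_n\Big(\frac{n+1}2-\beta\Big)G(n).\tag{15}
$$
We show that the last sum is nonnegative. By Eq. (9),
$$
rZ(r)=2\int_0^\infty e^{-y}\,Q(y/r)^{-1/2}\,dy ,
$$
which increases strictly with $r$. The ratio $(\beta+n)/(2\beta+n-1)$ also increases with $n$, because $\beta>1$. Hence $G$ is strictly increasing in the real variable $n\ge1$.

By Eq. (8), our choice of $\beta$ makes $\sum_{n\ge2}p_n(\frac{n+1}2-\beta)=0$. The sum in Eq. (15) therefore equals
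$$
\sum_{n\ge2}p_n\Big(\frac{n+1}2-\beta\Big)\big[G(n)-G(2\beta-1)\big].
$$
Every term is nonnegative. The variational principle now gives $\Lambda\ge\epsilon(\beta^2-1)=2K+K^2/\epsilon$.

If two weights with $n\ge2$ are nonzero, some term is positive and the inequality is strict. If only one is nonzero, Eq. (14) shows that $\psi$ is a positive eigenfunction. It is then the ground state, and equality holds.

The bounds (13) follow from $\epsilon\le1$, from $\epsilon\le2K$, and from $\epsilon\le K$ in the odd case. They are attained by Eq. (11) with $\epsilon=1$, with $n=2$, and with $n=3$, respectively. ∎

For tanh, $\Gamma_0\simeq\sigma^3/3$ and $\Delta_0\simeq\sigma$ [5], so $K\simeq\sigma^2/3$. The third bound in Eq. (13) then has the leading term $\sigma^2/2$, which is the known value of $\lambda$ [1]. Near the transition, tanh is thus asymptotically the least chaotic odd activation with its value of $K$.

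### B. Upper bound on the dimension

For $0<k\le1$, let $\mathcal D(k)$ be the value of PR given by Eq. (4) when $\nu=1-k$ and $c=\operatorname{sech}(\sqrt k\,\tau)$.

**Theorem 2.** *In the odd case, every decaying solution satisfies*
$$
\tfrac18\,\epsilon^{3/2}\le{\rm PR}\le\tfrac{11}4\,\epsilon^{3/2}\le\tfrac{11}4\,K^{3/2}.\tag{16}
$$
*If $K\le1$, then $\mathcal D(\epsilon)\le{\rm PR}\le\mathcal D(K)$. Both of these bounds are attained by Eq. (11) with $n=3$. As $k\to0$,*
$$
\mathcal D(k)=\big(12/\pi^2+o(1)\big)\,k^{3/2}.
$$

The proof is in Appendix B. It writes $1/{\rm PR}$ as a functional that increases with both $c$ and $\nu$, and then applies Eq. (10).

For tanh, $\Lambda/K\to3$ as $\sigma\to0$, so Eq. (12) forces $\epsilon/K\to1$. Hence tanh also saturates the dimension bound, with ${\rm PR}\simeq4\sigma^3/(\sqrt3\,\pi^2)$. This recovers the cubic law of Ref. [3] from the kinetic energy.

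### C. Reverse bounds for sigmoids

Neither bound can be reversed for general activations. In Eq. (11), take $n$ odd and $\epsilon=2K/(n-1)$. As $n\to\infty$ at fixed $K$, Theorems 1 and 2 give $\lambda\to\infty$ and ${\rm PR}\to0$. Concavity limits this effect to a logarithm.

**Theorem 3.** *For every sigmoid and every $g>1$, with $L=\ln(eg^2/\epsilon)$,*
$$
\epsilon\le K\le C\epsilon L,\qquad 3K\le\lambda(\lambda+2)\le C\epsilon L^2 .\tag{17}
$$
*The constant $C$ is independent of $\phi$ and $g$. Neither power of $L$ can be lowered.*

The proof is in Appendix C. Together with Eq. (16), the theorem shows that $K$, $\lambda(\lambda+2)$ and ${\rm PR}^{2/3}$ agree within a factor $CL^2$, for every sigmoid and at every gain.

### D. Critical behavior at $g\to1^+$

**Theorem 4.** *Let $\phi$ be a sigmoid with $\Gamma_0=\sigma^{\theta+o(1)}$ as $\sigma\to0^+$, for some real $\theta$. Then $\theta\ge1$ and, with $b=\min(\theta,2)$,*
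$$
K=\sigma^{b+o(1)},\qquad\lambda=\sigma^{b+o(1)},\qquad{\rm PR}=\sigma^{3b/2+o(1)},\qquad S=\sigma^{1+b+o(1)}.\tag{18}
$$
*Conversely, every $\theta\in[1,\infty)$ is the exponent of some sigmoid.*

The proof is in Appendix D. The table lists the examples. In each row, $\phi'(x)=0$ for $|x|>1$, and $q>0$ is arbitrary.

| $1-\phi'(x)$ for $\lvert x\rvert\le1$ | exponent $\theta$ of $\Gamma_0$ | of $\lambda$ | of PR | of $S$ |
|---|---|---|---|---|
| $\lvert x\rvert^q$ | $2+2/q$ | $2$ | $3$ | $3$ |
| $\exp(-\ln^2\lvert x\rvert)$ | $2$ | $2$ | $3$ | $3$ |
| $\exp(1-\lvert x\rvert^{-q})$ | $2^{2/(q+2)}$ | $\theta$ | $3\theta/2$ | $1+\theta$ |
| $0$ (hard tanh) | $1$ | $1$ | $3/2$ | $2$ |

Theorem 4 answers the question of Ref. [5] for sigmoids that have a critical exponent. The dimension scales as $K^{3/2}$ and the complexity as $\sigma K$. They are both cubic exactly when $\theta\ge2$, because then $K=\sigma^{2+o(1)}$. The kinetic energy $\Gamma_0=K\Delta_0$ is cubic only if, in addition, $\Delta_0=\sigma^{1+o(1)}$. The exponent of the complexity always exceeds that of $\lambda$ by one.

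## IV. Conclusion

Within stationary DMFT, the kinetic energy per unit temporal variance is a lower bound on the maximal Lyapunov exponent for every activation considered here. In the odd case it also bounds the linear dimension from above. For concave sigmoids it determines both up to logarithms. The cubic growth of $\Gamma_0$ is not universal, since every exponent from one upward occurs. When that exponent exists, it fixes those of the Lyapunov exponent, the dimension and the complexity.

We have not proved that the finite network converges to the decaying solution. Nor have we shown that the extremal solutions of Eq. (11) are dynamically stable. The best lower bound on $\lambda$ as a function of $K$ alone remains open for values of $K$ not listed in Theorem 1.

## Appendix A: Existence of decaying solutions

**Lemma 1.** *Let $(p_n)$ be probability weights with $p_1<1$ and $\sum n^2p_n<\infty$. Then Eq. (6), with $a_n=(n+1)p_n/2$, has a unique even solution that decreases strictly from $c(0)=1$ to $0$. This solution is a covariance function.*

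*Proof.* Solve $\ell''=Q'(\ell)/2$ with $\ell(0)=\ell'(0)=0$. Since $Q'$ is positive and Lipschitz on $[0,\infty)$, the solution is even, strictly convex and obeys Eq. (9). Then $c=e^{-\ell}$ satisfies $c''=c\,(Q-Q'/2)=c-f(c)$. Uniqueness holds because $f$ is Lipschitz on $[0,1]$.

The Picard iterates for $\ell$, started from $0$, converge locally uniformly. We claim that each has the form $\int(1-\cos\omega\tau)\,\omega^{-2}\,d\pi(\omega)$ for a finite positive measure $\pi$.

If an iterate $\ell_j$ has this form, Schoenberg's theorem [15] says that $e^{-r\ell_j}$ is positive definite for every $r>0$. Hence so is
$$
Q'(\ell_j)=\sum_n(n-1)p_ne^{-(n-1)\ell_j}.
$$
By Bochner's theorem, integrating twice returns a function of the claimed form. Thus $c$ is a pointwise limit of positive definite functions. ∎

The lemma applies directly to Eq. (11).

Now let $\phi$ be a sigmoid, and put $\phi_\Delta(z)=\phi(\sqrt\Delta z)/\sqrt\Delta$. Let $\|\cdot\|$ be the norm of $L^2(\gamma_1)$, and define the seminorm
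$$
\|u\|_*^2=\sum_{n\ge1}\frac{2\langle uh_n\rangle^2}{n+1}\le\|u\|^2 .
$$
The condition $\sum p_n=1$ reads $g\|\phi_{\Delta_0}\|_*=1$.

An antiderivative of $h_n$ is $h_{n+1}/\sqrt{n+1}$. With $z,z'$ independent, it follows that
$$
\|\phi_\Delta\|_*^2=2\operatorname{Var}\Big(\int_0^z\phi_\Delta\Big)=\Big\langle\Big(\int_{|z|}^{|z'|}\phi_\Delta\Big)^2\Big\rangle .
$$
The ratio $\phi(x)/x$ is nonincreasing from $1$ to $0$ on $x>0$, and strictly decreasing for large $x$. So the right side decreases continuously and strictly from $1$ to $0$ as $\Delta$ runs over $(0,\infty)$.

Therefore $g(\Delta)=1/\|\phi_\Delta\|_*$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$. We write $\Delta_0(\sigma)$ for its inverse at $1+\sigma$. Since $\phi$ is not linear, $p_1<1$, and Lemma 1 provides the decaying solution.

## Appendix B: Proof of Theorem 2

We have
$$
\frac{2|X|^2-\nu^2}{|X-\nu|^2}=2+4\nu\operatorname{Re}\frac1{X-\nu}+\frac{\nu^2}{|X-\nu|^2}.
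$$
The function $1/(X-\nu)$ is the Fourier transform of the nonnegative kernel
$$
R(\mathbf t)=e^{-t_1-t_2}\sum_{k\ge0}\frac{(\nu t_1t_2)^k}{k!^2},\qquad t_1,t_2\ge0 .
$$
Therefore $1/{\rm PR}=2+4\nu A+\nu^2B$, where
$$
A=\int R(\mathbf t)\,c(t_1)c(t_2)\,d\mathbf t,\qquad B=\iint R(\mathbf t)R(\mathbf t')\,c(t_1-t_1')\,c(t_2-t_2')\,d\mathbf t\,d\mathbf t' .
$$
This expression increases with $\nu$ and with $c\ge0$. Equation (10) and $\nu=1-\epsilon\ge1-K$ now give $\mathcal D(\epsilon)\le{\rm PR}\le\mathcal D(K)$. For Eq. (11) with $n=3$, we have $K=\epsilon$, so both are equalities.

To evaluate $B$, write $|X-\nu|^2=(1+\omega_1^2)\,|i\omega_2+\varpi|^2$, where
$$
\varpi=\frac{\epsilon+i\omega_1}{1+i\omega_1},\qquad\operatorname{Re}\varpi=\frac{\epsilon+\omega_1^2}{1+\omega_1^2}.
$$
Using $|i\omega_2+\varpi|^{-2}=\operatorname{Re}(i\omega_2+\varpi)^{-1}/\operatorname{Re}\varpi$ and integrating over $\omega_2$, we get
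$$
B=\int\frac{d\omega_1}{2\pi}\,\frac{\hat c(\omega_1)}{\epsilon+\omega_1^2}\operatorname{Re}\int_0^\infty e^{-\varpi\tau}c(\tau)\,d\tau .\tag{B1}
$$

For $c=e^{-\kappa|\tau|}$ and $\nu=1-\kappa^2$, we find
$$
A=\frac1{2\kappa(1+\kappa)},\qquad B=\frac{2\kappa}{1+\kappa}\int\frac{d\omega}{2\pi}\frac{\kappa+\omega^2}{(\kappa^2+\omega^2)^3}=\frac{3+\kappa}{8\kappa^3(1+\kappa)} .
$$
Consequently,
$$
2+4\nu A+\nu^2B=\frac{3-2\kappa+12\kappa^2+2\kappa^3+\kappa^4}{8\kappa^3}.
$$
On $[0,1]$ the numerator lies between $35/12$ and $16$. By Eq. (10), the actual correlation lies between $e^{-\kappa|\tau|}$ and $2e^{-\kappa|\tau|}$. Hence $\kappa^3/8\le{\rm PR}\le96\kappa^3/35$, which proves Eq. (16).

Finally, take $c=\operatorname{sech}(\kappa\tau)$ and let $\kappa\to0$. Then $A=O(1/\kappa)$. In Eq. (B1), substitute $\omega_1=\kappa y$. We have $\hat c=(\pi/\kappa)\operatorname{sech}(\pi y/2)$ and $\varpi/\kappa\to iy$, and the inner integral has modulus at most $\pi/(2\kappa)$. Dominated convergence and Parseval's identity give
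$$
\kappa^3B\to\frac\pi4\int_{\mathbb R}\frac{\operatorname{sech}^2(\pi y/2)}{1+y^2}\,dy=\int_0^\infty\frac{2t\,dt}{e^{2t}-1}=\frac{\pi^2}{12}.\qquad∎
$$

## Appendix C: Proof of Theorem 3

Let $v=1-\phi'$. We choose a version that is even and nondecreasing in $|x|$, with values in $[0,1]$. Put $u=g\phi_{\Delta_0}$, so that $a_n=\langle uh_n\rangle^2$.

There is a measure $m$ on $(0,\infty)$, of total mass $g$, such that $g\,v(\sqrt{\Delta_0}z)=m((0,|z|))$ almost everywhere. Let $m_1$ and $m_2$ be its restrictions to $(0,1]$ and $(1,\infty)$. Define
$$
v_j(z)=m_j((0,|z|)),\qquad U_j(z)=\frac12\int(|z|-y)_+^2\,dm_j(y).
$$
Then $U_j''=v_j$ and $u'=g-v_1-v_2$.

*The cubic weight.* Let $\gamma$ be the standard Gaussian density. Gaussian integration by parts gives
$$
\epsilon\ge p_3=\frac1{12}\big\langle u'(z)(z^2-1)\big\rangle^2=\frac13\Big(\int y\gamma(y)\,dm(y)\Big)^2 .\tag{C1}
$$
Hence
$$
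\int y\,dm_1+\int y\gamma(y)\,dm_2\le C\kappa .\tag{C2}
$$

*The outer part.* Let $P$ be the projection onto Hermite degrees at least four. The function $gz^2/2-U_1-U_2$ is an antiderivative of $u$, so
$$
\|P(U_1+U_2)\|^2=\sum_{n\ge3}\frac{a_n}{n+1}=\frac\epsilon2 .
$$
Since $\frac12|(|z|-y)_+^2-z^2|\le y|z|$, Eq. (C2) gives $\|PU_1\|\le C\kappa$. Therefore $\|PU_2\|\le C\kappa$.

The two remaining Hermite coefficients of the even function $U_2$ are $\langle U_2\rangle$ and $\langle v_2\rangle/\sqrt2$. Both are at most $C\int y\gamma\,dm_2$. Thus $\|U_2\|\le C\kappa$.

Set $T=2\sqrt L$. By the definition of $U_2$, we have $v_2(z)\le2T^2U_2(|z|+1/T)$. Also $\gamma(z)\le e^2\gamma(z+1/T)$ for $0\le z\le T$. It follows that
$$
\langle v_2^2\rangle\le CT^4\|U_2\|^2+2g^2e^{-T^2/2}\le C\epsilon L^2 .\tag{C3}
$$

*The inner part.* Let $z,z'$ be standard Gaussians with correlation $c\in[0,1)$, and let $W(c)=\operatorname{Cov}(v_1(z),v_1(z'))$. Up to an additive constant, $-v_1(z)=\int\mathbf 1_{|z|\le y}\,dm_1(y)$. The joint density of $(z,z')$ is at most $1/(2\pi\sqrt{1-c^2})$. Hence
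$$
W(c)\le\min\Big\{g^2,\ \frac{2}{\pi\sqrt{1-c^2}}\Big(\int y\,dm_1\Big)^2\Big\}.
$$
Equation (10) gives $(1-c^2)^{-1/2}\le\coth(\kappa|\tau|)\le1+1/(\kappa|\tau|)$. With Eq. (C2), this yields
$$
W(c(\tau))\le C\epsilon+V(\tau),\qquad V=\min\{g^2,\,C\kappa/|\tau|\}\,\mathbf 1_{|\tau|\le1/\kappa}.
$$
Splitting the integral at $|\tau|=\kappa/g^2$ shows that $\int V\,d\tau\le C\kappa L$.

*The ground state.* For $c\ge0$, the covariance above is a nonnegative quadratic form in the function, by Mehler's formula. Therefore
$$
f'(c)-a_1=\operatorname{Cov}(u'(z),u'(z'))\le2W(c)+2\langle v_2^2\rangle .
$$
We conclude that $H\ge-\partial_\tau^2-2V-C\epsilon L^2$.

The elementary inequality $\sup\psi^2\le\|\psi\|_{L^2}\|\psi'\|_{L^2}$ gives the classical bound $-\partial_\tau^2-2V\ge-(\int V)^2$ [16]. Hence $\Lambda\le C\epsilon L^2$. Theorem 1 gives $K^2/\epsilon\le\Lambda$, so $K\le C\epsilon L$. The lower bounds in Eq. (17) were proved above.

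*Optimality.* Take hard tanh and let $y=\Delta_0^{-1/2}\to\infty$. Put $M=\mathbb P(|z|>y)$. Here $m$ is a point mass $g$ at $y$, and Eq. (8) gives
$$
K\asymp\langle(|z|-y)_+^2\rangle\asymp M/y^2,\qquad\epsilon\asymp\langle(|z|-y)_+^4\rangle\asymp M/y^4 .
$$
The low Hermite components omitted from $K$ and $\epsilon$ contribute only $O(M^2)$. Since $L\asymp y^2$, we have $K\asymp\epsilon L$. Theorem 1 then shows that $\Lambda\ge K^2/\epsilon\asymp\epsilon L^2$. ∎

## Appendix D: Proof of Theorem 4

### 1. Preliminary estimates

Define $M_j(\Delta)=\langle v(\sqrt\Delta z)^j\rangle$ for $j=1,2$. Both are nondecreasing in $\Delta$.

**Lemma 2.** *For $\sigma\le1$ and $\Delta=\Delta_0(\sigma)$, and for every $T\ge1$,*
$$
K\le3\sigma,\qquad\sigma/2\le M_1\le4\sigma,\tag{D1}
$$
$$
K\le4\operatorname{Var}v(\sqrt\Delta z)\le4M_2,\qquad M_2\le C\sigma^2+C\epsilon L^2,\tag{D2}
$$
$$
M_2(\Delta)\le CM_1(T^2\Delta)^2+2e^{-T^2/2},\tag{D3}
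$$
$$
g(\Delta)/g(\Delta/4)\le1+4\sqrt K .\tag{D4}
$$

*Proof.* We have $1+K=\|u\|^2\le g^2$, so $K\le3\sigma$. From $1-\epsilon=a_1=g^2(1-M_1)^2$ we get $\sigma/g\le M_1\le\sigma+\epsilon$. This proves Eq. (D1).

Write $u=\sqrt{a_1}\,z+w$. By Eq. (8), $\frac12\|w\|^2\le K\le\|w\|^2$. Also
$$
\|w\|^2\le\sum_{n\ge3}na_n=g^2\operatorname{Var}v .
$$
Next, $M_1\ge\mathbb P(|z|>1)\,m((0,1])/g$, so $v_1\le C\sigma$. Together with Eq. (C3), these facts give Eq. (D2).

For Eq. (D3), use $v(\sqrt\Delta z)\le v(T\sqrt\Delta)\le CM_1(T^2\Delta)$ on $|z|\le T$, and $v\le1$ elsewhere.

Finally, $g\phi_{\Delta/4}(z)=\sqrt{a_1}\,z+2w(z/2)$ and $\|w(\cdot/2)\|^2\le2\|w\|^2\le4K$. Taking the seminorm $\|\cdot\|_*$ gives Eq. (D4). ∎

### 2. Exponents of $K$, $\lambda$ and PR

Assume $\Gamma_0=K\Delta_0=\sigma^{\theta+o(1)}$. Since $\Delta_0\to0$ and $K\le3\sigma$, we have $\theta\ge1$ and $\Delta_0\ge\sigma^{\theta-1+o(1)}$.

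We first show that $K\ge\sigma^{2+o(1)}$. Put $\Delta^{(j)}=4^{-j}\Delta_0(2\sigma)$, and let $n$ be the first index with $\Delta^{(n)}\le\Delta_0(\sigma)$. Then $n=O(\ln(1/\sigma))$.

For $j<n$, the gain at $\Delta^{(j)}$ lies in $(1+\sigma,1+2\sigma]$. The corresponding value of $K$ is therefore $\sigma^{\theta+o(1)}/\Delta^{(j)}\le\sigma^{o(1)}K(\sigma)$, uniformly in $j$. Multiplying the inequalities (D4) over $j<n$ gives
$$
\ln\frac{1+2\sigma}{1+\sigma}\le4n\,\sigma^{o(1)}\sqrt{K(\sigma)} .
$$
This proves the claim. It follows that
$$
\liminf_{\sigma\to0}\frac{\ln\Delta_0}{\ln\sigma}\ge(\theta-2)_+ .
$$

Let $\alpha\le\theta-1$ be the corresponding upper limit, and suppose that $\alpha>(\theta-2)_+$. Choose a sequence along which $\Delta_0=\sigma^{\alpha+o(1)}$, so that $K=\sigma^{\theta-\alpha+o(1)}$. Set
$$
T^2=4\ln(1/\sigma),\qquad\tilde\Delta=T^2\Delta_0=\sigma^{\alpha+o(1)},\qquad\tilde\sigma=g(\tilde\Delta)-1\ge\sigma .
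$$
Since $\alpha>0$, we have $\tilde\sigma\to0$. Equations (D1)–(D3) give $K\le C\tilde\sigma^2$. Therefore
$$
\frac{\ln\tilde\Delta}{\ln\tilde\sigma}\ge\frac{2\alpha}{\theta-\alpha}-o(1).
$$
The limit on the right exceeds $\alpha$, because $\theta-\alpha<2$. This contradicts the definition of $\alpha$.

We conclude that $\Delta_0=\sigma^{(\theta-2)_++o(1)}$ and $K=\sigma^{b+o(1)}$. Theorem 3 gives the same exponent for $\epsilon$ and $\lambda$, and Eq. (16) gives the exponent of PR. By Eq. (D2), also $M_2(\Delta_0(\sigma))=\sigma^{b+o(1)}$.

### 3. Exponent of the complexity

For a density $\mu$ with finite second moment, define
$$
\delta=\mu[x^2],\qquad r=g^2\mu[\phi'^2],\qquad\rho=g^2\mu[\phi^2]/\delta,\qquad\mathcal H={\rm KL}(\mu\|\gamma_\delta).
$$
Other densities have $F=-\infty$. Note that $r,\rho\le g^2$.

Let $j(y)=\frac12(\ln y+1/y-1)$, so that $j'(y)=(y-1)/(2y^2)$. The relative entropy in Eq. (5) equals $\mathcal H+j(\rho)$. By Jensen's inequality, the first term of $F$ is at most $j(\max\{r,1\})$.

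*Lower bound.* Take $\mu=\gamma_\delta$ with $\delta=\Delta_0(\sigma/2)$, so that $\mathcal H=0$. Since $g(\delta)^2\|\phi_\delta\|^2\ge1$, we have $\rho\ge(g/g(\delta))^2\ge1+\sigma/2$. Moreover,
$$
r-\rho=g^2\sum_n(n-1)\langle\phi_\delta h_n\rangle^2\ge\tfrac23\operatorname{Var}_\mu v .
$$
Hence $j(r)-j(\rho)\ge C^{-1}\sigma\operatorname{Var}_\mu v$.

Choose $t=1-1/r\le3\sigma$ in Eq. (5). The second derivative of $y\mapsto\ln(1+ty)$ is at least $-t^2$ on $y\ge0$, and $\operatorname{Var}(\phi'^2)\le4\operatorname{Var}v$. So the first term of $F$ is at least $j(r)-C\sigma^2\operatorname{Var}_\mu v$. For small $\sigma$, Eq. (D2) now yields
$$
S\ge C^{-1}\sigma K(\sigma/2)=\sigma^{1+b+o(1)} .
$$

*Upper bound.* Suppose $F(\mu)>0$. Then $r>\max\{1,\rho\}$ and $\mathcal H+j(\rho)\le j(g^2)\le C\sigma^2$. In particular, $\rho\ge1-C\sigma$.

We use the entropy inequality $\mu[Y]\le\mathcal H+\ln\gamma_\delta[e^Y]$ twice. Write $x=\sqrt\delta z$ and $T^2=8\ln(1/\sigma)$.

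The first use bounds $\delta$. Let $Y_0=(x^2-\phi^2)/\delta$, so that $0\le Y_0\le z^2$ and $\mu[Y_0]=1-\rho/g^2\le C\sigma$. The entropy inequality for $-Y_0$ gives
$$
\gamma_\delta\Big[\frac{Y_0}{1+z^2}\Big]\le\gamma_\delta\big[1-e^{-Y_0}\big]\le\mu[Y_0]+\mathcal H\le C\sigma .
$$
Splitting at $|z|=T$, we obtain $\gamma_\delta[Y_0]\le C\sigma\ln(1/\sigma)$.

On the other hand, $Y_0\ge x(x-\phi)/\delta$, whose mean under $\gamma_\delta$ is $M_1(\delta)$. By Eq. (D1) and the monotonicity of $M_1$, it follows that $\delta\le\Delta_0(C\sigma\ln(1/\sigma))$. Consequently,
$$
M_2(\delta)\le\sigma^{b+o(1)},\tag{D5}
$$
uniformly over such $\mu$.

The second use bounds $F$. Let $Y=Y_0-(1-\phi'^2)$. Then $r-\rho=g^2\mu[Y]$. Since $|x|-|\phi|\le|x|v$, we also have $|Y|\le2(1+z^2)v$. The bound $j'\le3\sigma/2$ on $(0,g^2]$ gives
$$
F\le6\sigma\mu[Y]-\mathcal H\le\ln\gamma_\delta\big[e^{6\sigma Y}\big]\le6\sigma\gamma_\delta[Y]+18\sigma^2\gamma_\delta\big[Y^2e^{6\sigma|Y|}\big].
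$$
For the first term,
$$
\gamma_\delta[Y]=\sum_n(n-1)\langle\phi_\delta h_n\rangle^2\le M_2(\delta).
$$
Splitting at $|z|=T$ bounds the last expectation by $C(T^4M_2(\delta)+\sigma^2)$ for small $\sigma$. Thus $F\le C\sigma M_2(\delta)+C\sigma^4$. With Eq. (D5) and $b\le2$, this proves $S\le\sigma^{1+b+o(1)}$.

### 4. The examples

As $\Delta\to0$, the four rows of the table satisfy, in order,
$$
M_j\asymp\Delta^{jq/2},\qquad-\ln M_j\sim\frac j4\ln^2\Delta,\qquad-\ln M_j\sim c_q\,j^{\frac2{q+2}}\Delta^{-\frac q{q+2}},\qquad-\ln M_j\sim\frac1{2\Delta},
$$
with $c_q>0$.

The first and fourth estimates are immediate. For the second, restrict to $|z|>1$ for the lower bound, and split at $|z|=3\ln(1/\Delta)$ for the upper bound. The third is Laplace's method applied to $j|x|^{-q}+x^2/(2\Delta)$. In every case, $\sigma\asymp M_1$ by Eq. (D1).

In the last two rows, $\Delta_0=\sigma^{o(1)}$ and $M_2=\sigma^{\theta+o(1)}$, with the listed $\theta<2$. The two inequalities in Eq. (D2), together with $\epsilon\le K$, give $K=\sigma^{\theta+o(1)}$. Hence $\Gamma_0=\sigma^{\theta+o(1)}$.

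In the first two rows, Eq. (D2) gives $K\le4M_2=\sigma^{2+o(1)}$. For the reverse bound, Eq. (C1) and one integration by parts give
$$
K\ge p_3\ge\tfrac1{12}\,\gamma_{\Delta_0}[xv'(x)]^2 .
$$
Here $xv'\ge0$ everywhere, and $xv'$ is at least a positive constant times $v$ on $|x|\le1/2$. The region $|x|>1/2$ has Gaussian mass $o(M_1)$. So $K$ is at least a constant times $\sigma^2$, and $K=\sigma^{2+o(1)}$.

Finally, $\Delta_0\asymp\sigma^{2/q}$ in the first row and $\Delta_0=\sigma^{o(1)}$ in the second. This gives $\theta=2+2/q$ and $\theta=2$. The four rows cover $(2,\infty)$, $\{2\}$, $(1,2)$ and $\{1\}$. ∎
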